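# A Short Proof for the Minimization of a Linear Multiplicative Function of a Network Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with minimizing the product $(\boldsymbol{cx}+c_0)(V-v)$ over flows $\boldsymbol{x}$ of value $v$ in a two-terminal network. Costs and capacities are nonnegative integers, $c_0>0$, and $V$ exceeds the maximum flow value. Kuno and Utsunomiya proved that the primal-dual algorithm solves this nonconvex problem in pseudo-polynomial time. They also proved that it gives a fully polynomial-time approximation scheme when $V$ exceeds the maximum flow value by at least the largest capacity. We derive both results, with the same hypotheses and time bounds, from one inequality on the node potentials that the algorithm maintains. The only outside result used is the running time of Dijkstra's algorithm.

**Key words:** Global optimization, linear multiplicative programming, network flow, primal-dual algorithm, node potential.

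## 1. Introduction

Let $G=(N,E)$ be a directed graph with $n$ nodes, $m$ arcs, a source $s$ and a sink $t\ne s$. Every arc $(i,j)$ carries a cost $c_{ij}$ and a capacity $u_{ij}$, both nonnegative integers. By a *flow* we mean a pair $(\boldsymbol{x},v)$ such that

$$
\sum_{j:(i,j)\in E}x_{ij}-\sum_{j:(j,i)\in E}x_{ji}=
\begin{cases} v, & i=s,\\ -v, & i=t,\\ 0, & \text{otherwise,}\end{cases}
\qquad \boldsymbol{0}\le \boldsymbol{x}\le \boldsymbol{u}. \tag{1.1}
$$

Write $v_{\max}$ for the largest value $v$ of a flow and $U$ for the largest capacity. To balance cost against value, Kuno and Utsunomiya [7] proposed minimizing $f(\boldsymbol{x},v)=(\boldsymbol{cx}+c_0)(V-v)$, where $c_0>0$ and $V>v_{\max}$. Although $f$ is nonconvex, they obtained the following two results with the primal-dual algorithm of Ford and Fulkerson [2].

1. If $v_{\max}>0$, a global minimizer can be found in time $O((m+n\log n)v_{\max})$.
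2. If $V-v_{\max}\ge U$ and $0<\epsilon\le1$, a flow within a factor $1+\epsilon$ of the minimum can be found in time $O(m^2(m+n\log n)/\epsilon)$.

Their proof of the first result studies the minimum cost as a function of $v$. This function is piecewise affine, shortest augmenting paths trace its pieces, and the objective is concave on each piece. For the second result they round the capacities down and add a further argument, which decomposes an optimal flow into paths and trims the paths to fit the rounded network.

Approximation schemes for products over general polytopes were later given by Kern and Woeginger [5], Goyal, Genc-Kaya and Ravi [4], and Mittal and Schulz [8]. In the same spirit, one can solve a minimum cost flow problem for each point of a geometric grid of values of $V-v$. Under the hypothesis of the second result, this is even faster than the bound above if Orlin's strongly polynomial algorithm [9] is used. However, the work of making the running time independent of $U$ is then done by Orlin's theorem, and the first result still needs its own proof.

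In this paper we prove both results at once from two short lemmas. The first says that a flow is good if it has node potentials with the right value at the sink. The second implies that the algorithm passes through every nonnegative sink value. The parametric cost function, the concavity argument and the path decomposition all disappear, and no theorem on minimum cost flows is invoked.

The algorithm and the rounding are those of [7], and the tools are classical. Treating the sink potential as a growing reward per unit of flow goes back to Ford and Fulkerson [2]. The use of potentials to keep arc lengths nonnegative is due to Edmonds and Karp [1] and Tomizawa [10]. Kuno and Konno [6] replaced a product by a weighted sum through the arithmetic-geometric mean inequality. Our contribution is the way these are combined, in particular the use of the same potentials to bound the rounding error.

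## 2. Reduction to a Condition on Node Potentials

The problem to be solved is

$$
\text{(P)}\qquad \text{minimize } f(\boldsymbol{x},v)=(\boldsymbol{cx}+c_0)(V-v)\quad\text{subject to (1.1)},
$$

with $c_0>0$ and $V>v_{\max}$. Both factors of $f$ are therefore positive on every flow. If $v_{\max}=0$, the zero flow is optimal. We exclude this case, so that $1\le v_{\max}\le mU$.

Fix a real number $M>0$. We round the capacities down to multiples of $M$ and record the total capacity lost:

$$
\bar u_{ij}=M\lfloor u_{ij}/M\rfloor,\qquad r=\sum_{(i,j)\in E}(u_{ij}-\bar u_{ij}). \tag{2.1}
$$

Then $0\le r\le mM$, and $r=0$ when $M=1$.

For node potentials $\boldsymbol{p}\in\mathbb{R}^N$, put $c^p_{ij}=c_{ij}+p_i-p_j$. We say that $\boldsymbol{p}$ *supports* a flow $(\boldsymbol{x},v)$ with $\boldsymbol{x}\le\bar{\boldsymbol{u}}$ if

$$
0=p_s\le p_i\le p_t\quad\text{for all } i\in N, \tag{2.2}
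$$

$$
c^p_{ij}>0\ \Rightarrow\ x_{ij}=0,\qquad c^p_{ij}<0\ \Rightarrow\ x_{ij}=\bar u_{ij}\quad\text{for all }(i,j)\in E. \tag{2.3}
$$

The next lemma compares a supported flow with an arbitrary flow of the original, unrounded network.

**Lemma 2.1.** *Let $(\boldsymbol{y},w)$ be any flow, and put $A=\boldsymbol{cy}+c_0$ and $B=V-w+r$. If $(\boldsymbol{x},v)$ is supported by potentials $\boldsymbol{p}$ with $p_t=A/B$, then $f(\boldsymbol{x},v)\le AB$.*

*Proof:* Let $\lambda=A/B>0$. Multiplying the equation of node $i$ in (1.1) by $p_i$ and summing gives $\sum c^p_{ij}x_{ij}=\boldsymbol{cx}-\lambda v$, and likewise for $(\boldsymbol{y},w)$. Thus

$$
(\boldsymbol{cx}-\lambda v)-(\boldsymbol{cy}-\lambda w)=\sum_{(i,j)\in E}c^p_{ij}(x_{ij}-y_{ij}). \tag{2.4}
$$

By (2.3), a term with $c^p_{ij}\ge0$ is nonpositive, and a term with $c^p_{ij}<0$ equals $|c^p_{ij}|(y_{ij}-\bar u_{ij})$. The latter is at most $\lambda(u_{ij}-\bar u_{ij})$, because $c^p_{ij}\ge p_i-p_j\ge-\lambda$ by (2.2). The sum is therefore at most $\lambda r$, which means that

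$$
(\boldsymbol{cx}+c_0)+\lambda(V-v)\le A+\lambda B=2A.
$$

Two positive numbers whose sum is at most $2A$ have product at most $A^2$. Hence $\lambda f(\boldsymbol{x},v)\le A^2$, that is, $f(\boldsymbol{x},v)\le AB$. □

The ratio $A/B$ belonging to an optimal flow is not known in advance. We will not need to know it, since one run of the primal-dual algorithm covers all values of $p_t$.

## 3. Pseudo-Polynomial Algorithm for Exact Minimization

Given potentials $\boldsymbol{p}$ and a flow $(\boldsymbol{x},v)$ with $\boldsymbol{x}\le\bar{\boldsymbol{u}}$, form the *auxiliary network* on $N$ as follows. Each $(i,j)\in E$ contributes

- a forward arc from $i$ to $j$, of length $c^p_{ij}$ and capacity $\bar u_{ij}-x_{ij}$, if $x_{ij}<\bar u_{ij}$;
- a backward arc from $j$ to $i$, of length $-c^p_{ij}$ and capacity $x_{ij}$, if $x_{ij}>0$.

Condition (2.3) says exactly that all these lengths are nonnegative. To *augment* along a simple $s$–$t$ path, let $\delta$ be the least capacity on it, raise $x_{ij}$ by $\delta$ on its forward arcs, lower $x_{ij}$ by $\delta$ on its backward arcs, and raise $v$ by $\delta$. The result is again a flow with $\boldsymbol{x}\le\bar{\boldsymbol{u}}$.

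**Lemma 3.1.** *Let $\boldsymbol{p}$ support $(\boldsymbol{x},v)$, and let $d_i\in[0,\infty]$ be the distance from $s$ to $i$ in the auxiliary network. For every real $\theta$ with $0\le\theta\le d_t$, the potentials*

$$
q_i=p_i+\min\{d_i,\theta\},\qquad i\in N, \tag{3.1}
$$

*support $(\boldsymbol{x},v)$, and $q_t=p_t+\theta$. If $\theta=d_t$, they also support the flow obtained by augmenting along any shortest $s$–$t$ path.*

*Proof:* Put $h_i=\min\{d_i,\theta\}$. Since $0=h_s\le h_i\le h_t=\theta$, we have $q_t=p_t+\theta$, and $\boldsymbol{q}$ satisfies (2.2). An auxiliary arc from $i$ to $j$ of length $\ell\ge0$ gets the new length $\ell+h_i-h_j$. This is nonnegative, because $d_j\le d_i+\ell$ implies $h_j\le h_i+\ell$. So $\boldsymbol{q}$ satisfies (2.3).

If $\theta=d_t$, then along a shortest $s$–$t$ path we have $h_i=d_i$ and $d_j=d_i+\ell$, so its arcs get length zero. Augmenting thus changes $\boldsymbol{x}$ only on arcs with $c^q_{ij}=0$, where (2.3) requires nothing. □

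Repeating this step gives the algorithm.

**Algorithm PD($M$).**

*Step 0.* Compute $\bar{\boldsymbol{u}}$. Set $\boldsymbol{p}=\boldsymbol{0}$ and $(\boldsymbol{x},v)=(\boldsymbol{x}^\circ,v^\circ)=(\boldsymbol{0},0)$.

*Step 1.* Compute the distances $d_i$ from $s$ in the auxiliary network. If $d_t=\infty$, output $(\boldsymbol{x}^\circ,v^\circ)$ and stop.

*Step 2.* Augment $(\boldsymbol{x},v)$ along a shortest $s$–$t$ path, and add $\min\{d_i,d_t\}$ to each $p_i$.

*Step 3.* If $f(\boldsymbol{x},v)<f(\boldsymbol{x}^\circ,v^\circ)$, set $(\boldsymbol{x}^\circ,v^\circ)=(\boldsymbol{x},v)$. In either case go to Step 1. □

Potentials shift the lengths of all $s$–$t$ paths by the same amount. This is therefore Algorithm PD of [7], applied to the capacities $\bar{\boldsymbol{u}}$ with arbitrary tie-breaking.

Time is measured in arithmetic operations, including comparisons and the roundings in (2.1). We use the following result of Fredman and Tarjan [3]: in a directed graph with $n$ nodes, $O(m)$ arcs and nonnegative lengths, Dijkstra's algorithm finds the distances and shortest paths from one node in time $O(m+n\log n)$.

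**Theorem 3.2.** *For every $M>0$, Algorithm PD($M$) runs in time $O((1+v_{\max}/M)(m+n\log n))$, and its output is a flow satisfying*

$$
f(\boldsymbol{x}^\circ,v^\circ)\le(\boldsymbol{cy}+c_0)(V-w+r)\quad\text{for every flow }(\boldsymbol{y},w). \tag{3.2}
$$

*Proof:* Since $\boldsymbol{c}\ge\boldsymbol{0}$, the zero potentials support the zero flow. By Lemma 3.1, $\boldsymbol{p}$ then supports the current flow at every visit to Step 1. All lengths are thus nonnegative, and an iteration takes time $O(m+n\log n)$. Every $x_{ij}$ remains a multiple of $M$, so each augmentation raises $v$ by at least $M$. There are consequently at most $v_{\max}/M$ augmentations.

To each visit to Step 1 attach the interval from $p_t$ to $p_t+d_t$, including its finite endpoints. The first interval starts at $0$, each later one starts where its predecessor ends, and the last is unbounded. Given $(\boldsymbol{y},w)$, one of them therefore contains the number $A/B$ of Lemma 2.1. At that visit, Lemma 3.1 with $\theta=A/B-p_t$ shows that the current flow is supported by potentials with sink value $A/B$. By Lemma 2.1 its objective value is at most $AB$, and the output is no worse. □

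**Corollary 3.3.** *Algorithm PD(1) finds a globally optimal solution of (P) in time $O((m+n\log n)v_{\max})$, and hence in time $O(m(m+n\log n)U)$.*

*Proof:* For $M=1$ we have $r=0$, so the right side of (3.2) is $f(\boldsymbol{y},w)$. The time bounds follow from $1\le v_{\max}\le mU$. □

## 4. Polynomial Algorithm for Approximate Minimization

For the approximation scheme we adopt the additional hypothesis made in Section 4 of [7]:

$$
V-v_{\max}\ge U. \tag{4.1}
$$

A flow is *globally $\epsilon$-optimal* if its objective value is at most $1+\epsilon$ times the minimum of (P). It remains only to choose $M$.

**Corollary 4.1.** *Assume (4.1), and let $0<\epsilon\le1$ and $M=\epsilon U/m$. Then Algorithm PD($M$) finds a globally $\epsilon$-optimal solution of (P) in time $O(m^2(m+n\log n)/\epsilon)$.*

*Proof:* Every flow $(\boldsymbol{y},w)$ satisfies $r\le mM=\epsilon U\le\epsilon(V-w)$. The right side of (3.2) is therefore at most $(1+\epsilon)f(\boldsymbol{y},w)$. The time bound follows from $v_{\max}/M\le mU/M=m^2/\epsilon$. □

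## 5. Conclusion

We have obtained the exact result of Kuno and Utsunomiya and, under their hypothesis (4.1), their approximation result as two cases of inequality (3.2). The potentials needed to run Dijkstra's algorithm also carry the whole correctness proof. The sink potential sweeps through every weighting of the two factors of the objective. Since all other potentials lie between zero and the sink potential, a unit of capacity lost in rounding costs no more than a unit of flow value. This is why an optimal flow never has to be decomposed or rounded.
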